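# A short proof of M-type sensitivity and stationarity results for two-level value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Mordukhovich and Zemkoho estimated the limiting subdifferential of the two-level value function of a smooth bilevel program, proved its local Lipschitz continuity, and deduced M-stationarity for the original optimistic problem. They assume a convex lower level, regular constraints, M-type qualification conditions, and inner semicontinuity or semicompactness of a solution map. We obtain the three conclusions by applying one lemma to three different mappings. The lemma is proved by minimizing one continuous function, and no generalized differential calculus is used. The argument also covers value functions of programs with complementarity constraints, and its stationarity part needs no continuity assumption on the solution map.

**Keywords.** Bilevel programming, Two-level value function, MPCC value functions, Limiting subdifferential, M-stationarity

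**AMS subject classifications.** 90C31, 90C33, 90C46, 49J53

## 1. Introduction

We consider the *original optimistic bilevel program*

$$(\mathrm P_o)\qquad \min\{\varphi_o(x)\mid x\in X\},\qquad X:=\{x\in\mathbb R^n\mid G(x)\le 0\},$$

whose objective is the *two-level value function*

$$\varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\},\qquad S(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f(x,y)\mid g(x,y)\le0\}. \tag{1.1}$$

Here $F,f$ are real-valued, and $G,g$ take values in $\mathbb R^k,\mathbb R^p$. These functions are continuously differentiable, as are $\nabla_yf$ and $\nabla_yg$, whose derivatives appear in the results. As in [4], the minimum defining a value function is assumed to be attained whenever its feasible set is nonempty. Otherwise the value is $+\infty$.

The central result of Dempe, Mordukhovich and Zemkoho [4] concerns convex lower-level problems. Under the hypotheses recalled in Sections 4 and 5, it gives an upper estimate of $\partial\varphi_o$ by M-type multipliers and the local Lipschitz continuity of $\varphi_o$ [4, Theorem 5.2], and then the M-stationarity of local solutions to $(\mathrm P_o)$ [4, Theorem 6.4]. It rests on a theorem about mathematical programs with complementarity constraints (MPCCs) [4, Theorem 3.2]. We reprove these three theorems together with their inner semicompactness and calmness variants. The separate generalized equation and lower-level value function approaches of [4] are not treated.

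The proof in [4] imports the normal cone rule for inverse images, the limiting normal cone of the complementarity set, the coderivative criterion for the Lipschitz-like property, subgradient and Lipschitz theorems for marginal functions, and a nonsmooth optimality condition. Mordukhovich's later exposition [13] reaches the marginal function estimate through the extremal principle, the intersection rule and the sum rules, and it quotes the coderivative criterion.

MPCC value functions were studied earlier by Lucet and Ye [11]. Sharper estimates are due to Guo, Lin, Ye and Zhang [6] and Bai and Ye [1], who also estimate singular subdifferentials, the usual route to Lipschitz continuity. Benko and Mehlitz [2] organize the underlying calculus into two patterns. Elementary proofs of M-stationarity were given by Kanzow and Schwartz [10] and Harder [7], but they concern a fixed MPCC rather than its value function.

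Our proof replaces the calculus by one alternative, Lemma 3.1. For a smooth mapping $q$ on the feasible set, either a multiplier exists or every small change of $q$ can be achieved by a proportionally small feasible move. We use it three times.

| Choice of $q$ | Excluded case | Conclusion |
|---|---|---|
| $F-\langle v,x\rangle$, with $v$ a subgradient | feasible moves | subdifferential estimate |
| $x$ | a multiplier | Lipschitz continuity |
| $F$ and the active $G_i$ | feasible moves | M-stationarity |

The ideas behind the lemma are classical. It is a version of the multiplier criterion for metric regularity; see [9, 14]. Minimizing a Euclidean residual and freezing a nearest point is Mordukhovich's method of metric approximations [12]; compare [13, Theorem 3.2]. The unsquared distance term comes from the Ekeland-type argument of Ioffe [8]. Obtaining multipliers from a failure of openness is the noncovering principle [5], [9, Section 8.2.1]. Our contribution is the reduction of all three conclusions to this one statement. Beyond elementary analysis, we use only the classical Karush–Kuhn–Tucker (KKT) theorem, to rewrite the lower-level problem.

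Section 2 fixes the definitions. Section 3 proves the lemma and the MPCC theorem, Section 4 specializes the latter to $\varphi_o$, and Section 5 treats stationarity.

## 2. Background material

All norms are Euclidean. A vector $v$ is a *regular subgradient* of a function $\mu$ at a point $x$ where $\mu$ is finite if

$$\mu(x')\ge\mu(x)+\langle v,x'-x\rangle-o(\|x'-x\|).$$

The *limiting subdifferential* $\partial\mu(\bar x)$ consists of the limits of regular subgradients at points $x_j\to\bar x$ with $\mu(x_j)\to\mu(\bar x)$ [14, Definition 8.3]. The last requirement is not displayed in [4, (2.2)]. It is automatic in the inner semicontinuous case below.

A set-valued map $T$ is *inner semicontinuous* at $(\bar x,\bar z)\in\operatorname{gph}T$ if every sequence $x_j\to\bar x$ admits $z_j\in T(x_j)$, for large $j$, with $z_j\to\bar z$. It is *inner semicompact* at $\bar x$ if $T(\bar x)\ne\emptyset$ and every sequence $x_j\to\bar x$ with $T(x_j)\neq\emptyset$ admits $z_j\in T(x_j)$ with a convergent subsequence.

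Equality, inequality and complementarity constraints can be written together as $\psi(w)\in\Gamma$, where $\Gamma\subset\mathbb R^l$ is a product of blocks of the forms

$$\{0\},\qquad \mathbb R_-,\qquad D:=\{(b_1,b_2)\in\mathbb R^2_+\mid b_1b_2=0\}.$$

For $b\in\Gamma$, let $\mathcal N(b)$ be the cone of all $\lambda\in\mathbb R^l$ satisfying the *M-type sign conditions*:

- $\lambda_ib_i=0$ for every coordinate $i$;
- $\lambda_i\ge0$ on every block $\mathbb R_-$;
- $\lambda_i\lambda_{i'}=0$ or $\lambda_i,\lambda_{i'}\le0$ on every block $D$ with coordinates $i,i'$.

These are closed conditions on $(b,\lambda)$. Moreover,

$$b\text{ is a nearest point of }\Gamma\text{ to }a\quad\Longrightarrow\quad a-b\in\mathcal N(b). \tag{2.1}$$

Indeed, a nonzero coordinate $b_i$ can be moved both ways within $\Gamma$, so $a_i=b_i$. A coordinate in a block $\mathbb R_-$ can always be decreased, so $a_i\ge b_i$. In a block $D$ with a nonzero coordinate, the third condition follows from the first. If both coordinates vanish, each can be increased separately, so $a_i,a_{i'}\le0$.

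## 3. Sensitivity analysis of MPCC value functions

In this section $w=(x,z)\in\mathbb R^n\times\mathbb R^s$, and $F$ and $\psi$ are continuously differentiable functions of $w$. Put

$$\Omega:=\{w\mid\psi(w)\in\Gamma\},\qquad \mu(x):=\min_z\{F(x,z)\mid(x,z)\in\Omega\},$$

and let $S_o^c(x)$ be the set of minimizers. For $\bar w\in\Omega$ and $c\in\mathbb R^{n+s}$, the set of *M-type multipliers* is

$$\Lambda(\bar w,c):=\{\lambda\in\mathcal N(\psi(\bar w))\mid c+\nabla\psi(\bar w)^\top\lambda=0\}.$$

It is positively homogeneous in $c$. The qualification conditions $(A_1^1)$ and $(A_2^1)$ of [4] read

$$(Q_1)\quad\Lambda(\bar w,0)=\{0\};\qquad\qquad (Q_2)\quad\Lambda(\bar w,(a,0))\ne\emptyset,\ a\in\mathbb R^n\ \Longrightarrow\ a=0.$$

**LEMMA 3.1** (multipliers or feasible moves). *Let $(Q_1)$ hold at $\bar w\in\Omega$, let $q:\mathbb R^{n+s}\to\mathbb R^r$ be continuously differentiable, and let $C=\{0\}$ or $C=\mathbb R^r_-$. Then at least one of the following holds.*

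(A) *There is $\alpha\ne0$, with $\alpha\ge0$ if $C=\mathbb R^r_-$, such that $\Lambda(\bar w,\nabla q(\bar w)^\top\alpha)\ne\emptyset$.*

(B) *There is $\kappa>0$ such that, whenever $w\in\Omega$, $\|w-\bar w\|\le1/\kappa$ and $\|d\|\le1/\kappa^2$, some $w'\in\Omega$ satisfies*

$$q(w')\in q(w)+d+C\quad\text{and}\quad\|w'-w\|\le\kappa\|d\|.$$

*Proof.* Suppose that (B) fails. For each $\kappa=j\in\mathbb N$, choose a pair $(w_j,d_j)$ that violates it. Set $E:=C\times\Gamma$ and $\Psi_j(w):=(q(w)-q(w_j)-d_j,\ \psi(w))$. The continuous coercive function

$$w\mapsto j\operatorname{dist}(\Psi_j(w),E)+\|w-w_j\| \tag{3.1}$$

has a minimizer $w_j'$ on $\mathbb R^{n+s}$. Comparison with $w_j$ gives $\|w_j'-w_j\|\le j\|d_j\|\le1/j$. Hence $w_j'\to\bar w$. Also $\rho_j:=\operatorname{dist}(\Psi_j(w_j'),E)>0$, since otherwise $w_j'$ would be the point required in (B).

Let $e_j=(c_j,b_j)$ be a nearest point of $E$ to $\Psi_j(w_j')$, and define the unit vector

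$$(\alpha_j,\lambda_j):=(\Psi_j(w_j')-e_j)/\rho_j.$$

By (2.1) we have $\lambda_j\in\mathcal N(b_j)$, and likewise $\alpha_j\ge0$ if $C=\mathbb R^r_-$. Since $\psi(w_j')\to\psi(\bar w)\in\Gamma$, we have $b_j\to\psi(\bar w)$.

The function $j\|\Psi_j(w)-e_j\|+\|w-w_j\|$ majorizes (3.1) and agrees with it at $w_j'$, so it is also minimal there. Its first term is differentiable at $w_j'$, and its second term is 1-Lipschitz. The gradient of the first term therefore has norm at most one, that is,

$$\|\nabla q(w_j')^\top\alpha_j+\nabla\psi(w_j')^\top\lambda_j\|\le1/j.$$

A cluster point $(\alpha,\lambda)$ of $(\alpha_j,\lambda_j)$ is thus a unit vector with $\lambda\in\Lambda(\bar w,\nabla q(\bar w)^\top\alpha)$. By $(Q_1)$ we have $\alpha\ne0$, which gives (A). $\square$

**THEOREM 3.2** (M-type sensitivity of MPCC value functions). *Suppose either that $S_o^c$ is inner semicontinuous at $(\bar x,\bar z)$ and $W:=\{(\bar x,\bar z)\}$, or that $S_o^c$ is inner semicompact at $\bar x$ and $W:=\{\bar x\}\times S_o^c(\bar x)$. Let $(Q_1)$ hold on $W$.*

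(i) *For every $v\in\partial\mu(\bar x)$ there are $\bar w\in W$ and $\lambda\in\mathcal N(\psi(\bar w))$ with*

$$v=\nabla_xF(\bar w)+\nabla_x\psi(\bar w)^\top\lambda,\qquad 0=\nabla_zF(\bar w)+\nabla_z\psi(\bar w)^\top\lambda.$$

(ii) *If $(Q_2)$ also holds on $W$, then $\mu$ is Lipschitz continuous around $\bar x$.*

*Proof.* If $x_j\to\bar x$ and $\limsup\mu(x_j)\le\mu(\bar x)$, then along a subsequence there are points

$$w_j=(x_j,z_j)\in\Omega\quad\text{with}\quad F(w_j)=\mu(x_j),\quad w_j\to\bar w\in W. \tag{3.2}$$

In the semicontinuous case this is the definition. In the semicompact case the limit belongs to $W$ because $\Omega$ is closed and $F(\bar w)\le\mu(\bar x)$.

(i) Take regular subgradients $v_j\to v$ at points $x_j\to\bar x$ with $\mu(x_j)\to\mu(\bar x)$, and choose $w_j\to\bar w$ by (3.2). Apply Lemma 3.1 with

$$q(w):=F(w)-\langle v,x\rangle,\qquad C:=\mathbb R_-.$$

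Case (A), after division by $\alpha>0$, is the assertion. Suppose that (B) holds, and fix $j$ with $\|w_j-\bar w\|\le1/\kappa$ and $\|v_j-v\|\le1/(2\kappa)$. For small $t>0$, the choice $d=-t$ gives $w^t=(x^t,z^t)\in\Omega$ with $q(w^t)\le q(w_j)-t$ and $\|x^t-x_j\|\le\kappa t$. Since $\mu(x^t)\le F(w^t)$,

$$\mu(x^t)-\mu(x_j)-\langle v_j,x^t-x_j\rangle\le-t+\langle v-v_j,x^t-x_j\rangle\le-t/2.$$

The left side is at least $-o(t)$ because $v_j$ is a regular subgradient. This contradiction excludes (B).

(ii) Apply Lemma 3.1 with

$$q(w):=x,\qquad C:=\{0\}.$$

Condition $(Q_2)$ says precisely that (A) fails, so (B) holds at every point of $W$. Starting from one such point with $d=x-\bar x$, we get $\mu(x)\le\mu(\bar x)+O(\|x-\bar x\|)$. Thus $\mu$ is finite near $\bar x$, and (3.2) applies to every sequence tending to $\bar x$.

If $\mu$ is not Lipschitz around $\bar x$, there are $x_j,x_j'\to\bar x$ with $\mu(x_j')-\mu(x_j)>j\|x_j'-x_j\|$. Choose $w_j\to\bar w$ by (3.2). For large $j$, case (B) at $\bar w$ gives $w_j'=(x_j',z_j')\in\Omega$ with $\|w_j'-w_j\|\le\kappa\|x_j'-x_j\|$. If $\ell$ is a Lipschitz constant of $F$ near $\bar w$, then

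$$\mu(x_j')-\mu(x_j)\le F(w_j')-F(w_j)\le\ell\kappa\|x_j'-x_j\|,$$

a contradiction for large $j$. $\square$

**REMARK 3.3.** As in [4, Remark 3.3], one may replace $(Q_1)$ by calmness of $\vartheta\mapsto\{w\mid\psi(w)+\vartheta\in\Gamma\}$ at $(0,\bar w)$. This means that, for some $\tau>0$,

$$\operatorname{dist}(w,\Omega)\le\tau\operatorname{dist}(\psi(w),\Gamma)\quad\text{for }w\text{ near }\bar w.$$

Only the conclusion $\alpha\ne0$ in Lemma 3.1 needs a new argument. Let $\ell$ be a Lipschitz constant of $q$ near $\bar w$. Multiplying $\psi$ by a positive constant changes none of $\Omega$, (A) and (B), so we may assume $(\ell+1)\tau\le1/2$. For large $j$, some point of $\Omega$ lies within $\tau\rho_j$ of $w_j'$. Comparing the values of (3.1) at these two points gives

$$j\rho_j\le j\rho_j(\|\alpha_j\|+\ell\tau)+\tau\rho_j.$$

Hence $\|\alpha_j\|\ge1/2$. The replacement is therefore valid in all theorems of this paper.

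## 4. Sensitivity analysis of two-level value functions

We return to (1.1). The lower-level problem is *convex at* $x$ if $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex. We call it *regular at* $x$ if every $y\in S(x)$ satisfies the Mangasarian–Fromovitz condition, denoted $(A_1^4)$ in [4]:

$$\nabla_yg(x,y)^\top\beta=0,\quad\beta\ge0,\quad\beta^\top g(x,y)=0\quad\Longrightarrow\quad\beta=0.$$

Let $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$. From now on,

$$z:=(y,u),\qquad\psi:=\big(\mathcal L,(u_i,-g_i)_{i=1}^p\big),\qquad\Gamma:=\{0\}^m\times D^p.$$

Then $\Omega$ is the set of lower-level KKT triples. The solution map used in [4] is

$$S_o^h(x):=\{(y,u)\mid(x,y,u)\in\Omega,\ F(x,y)\le\varphi_o(x)\}.$$

At $\bar w=(\bar x,\bar y,\bar u)\in\Omega$, let $\eta$, $\nu$ and $\theta$ be the sets of indices with $g_i<0$, with $\bar u_i>0$, and with $g_i=\bar u_i=0$, respectively. Functions written without arguments are evaluated at $\bar w$. For $c\in\mathbb R^{n+m}$, let $\Lambda^{em}(\bar w,c)$ consist of the pairs $(\beta,\gamma)\in\mathbb R^p\times\mathbb R^m$ with

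$$c+\nabla g^\top\beta+\nabla_{x,y}\mathcal L^\top\gamma=0, \tag{4.1}$$

$$\nabla_yg_\nu\,\gamma=0,\qquad\beta_\eta=0, \tag{4.2}$$

$$(\beta_i>0\ \text{and}\ \nabla_yg_i\,\gamma>0)\quad\text{or}\quad\beta_i\,(\nabla_yg_i\,\gamma)=0\qquad(i\in\theta). \tag{4.3}$$

Define $\Lambda_y^{em}(\bar w,y^*)$ in the same way, with (4.1) replaced by $y^*+\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0$. The qualification conditions (5.4) and (5.6) of [4] are

$$\Lambda^{em}(\bar w,0)=\{0\}, \tag{4.4}$$

$$(\beta,\gamma)\in\Lambda_y^{em}(\bar w,0)\ \Longrightarrow\ \nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0. \tag{4.5}$$

These are the objects of Section 3 in other coordinates. Write $\lambda=(\gamma,(\zeta_i,-\beta_i)_{i=1}^p)$. The equation $(c,0)+\nabla\psi^\top\lambda=0$ consists of (4.1) and $\zeta=-\nabla_yg\,\gamma$. With this $\zeta$, the condition $\lambda\in\mathcal N(\psi(\bar w))$ is exactly (4.2)–(4.3). Hence

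$$\lambda\in\Lambda(\bar w,(c,0))\iff(\beta,\gamma)\in\Lambda^{em}(\bar w,c)\ \text{ and }\ \zeta=-\nabla_yg\,\gamma. \tag{4.6}$$

In particular, (4.4) is $(Q_1)$ and (4.5) is $(Q_2)$. The next statement is [4, Theorem 5.2] together with its variant [4, (5.7)].

**THEOREM 4.1** (M-type sensitivity of the two-level value function). *Let the lower-level problem be convex and regular at all $x$ near $\bar x$. Suppose either that $S_o^h$ is inner semicontinuous at $(\bar x,\bar y,\bar u)$ and $W:=\{(\bar x,\bar y,\bar u)\}$, or that $S_o^h$ is inner semicompact at $\bar x$ and $W:=\{\bar x\}\times S_o^h(\bar x)$. If (4.4) holds on $W$, then*

$$\partial\varphi_o(\bar x)\subset\bigcup_{\bar w\in W}\ \bigcup_{(\beta,\gamma)\in\Lambda_y^{em}(\bar w,\nabla_yF)}\big\{\nabla_xF+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma\big\}. \tag{4.7}$$

*If (4.5) also holds on $W$, then $\varphi_o$ is Lipschitz continuous around $\bar x$.*

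*Proof.* The KKT conditions are necessary for optimality under regularity and sufficient under convexity. So, for $x$ near $\bar x$, we have $y\in S(x)$ if and only if $(x,y,u)\in\Omega$ for some $u$. Thus $\varphi_o=\mu$ and $S_o^h=S_o^c$ near $\bar x$. Apply Theorem 3.2 and (4.6). $\square$

**REMARK 4.2.** In [4], convexity is stated for $x\in X$, while the identity $\varphi_o=\mu$ is used on a neighborhood of $\bar x$. Theorem 4.1 makes this neighborhood explicit. The distinction arises only at boundary points of $X$, and it does not affect Theorem 3.2, which applies to $\mu$ without any convexity.

For $\varphi_o$ itself, convexity on $X$ alone is insufficient. Take $X=\mathbb R_+$, $g\equiv-1$, $F=y^2$ and $f=y^2+3xy^4+x^2y^6$. Then $(0,0)\in S_o^h(x)$ for all $x$, and (4.4)–(4.5) hold at the origin. For $x<0$, however, the minimum of $f(x,\cdot)$ is negative, which forces $\varphi_o(x)>1/(3|x|)$.

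**EXAMPLE 4.3.** Let $F=-y$, $f=(y-x)^2/2$ and $g=-y$. Then $S_o^h(x)=\{(\max\{x,0\},\max\{-x,0\})\}$ and $\partial\varphi_o(0)=\{-1,0\}$. At the origin, (4.1) reads $c+(-\gamma,\gamma-\beta)=0$. Conditions (4.4)–(4.5) hold, and $\Lambda_y^{em}(0,\nabla_yF)=\{(0,1),(-1,0)\}$. Thus (4.7) is an equality.

Neither multiplier has the S-type signs $\beta\ge0$, $\nabla_yg\,\gamma\ge0$, although [4, (5.9)] holds. So the S-type refinement stated as Theorem 5.3 in the preprint of [4] fails here, and we do not assert it.

## 5. Applications to necessary optimality conditions

A point $\bar x\in X$ is *upper-level regular* if $\alpha=0$ is the only vector with $\alpha\ge0$, $\alpha^\top G(\bar x)=0$ and $\nabla G(\bar x)^\top\alpha=0$. The *M-stationarity conditions* [4, (6.1)–(6.5)] at $\bar w=(\bar x,\bar y,\bar u)$ ask for $(\alpha,\beta,\gamma)$ with

$$\alpha\ge0,\qquad\alpha^\top G(\bar x)=0,\qquad(\beta,\gamma)\in\Lambda^{em}\big(\bar w,\ \nabla F(\bar x,\bar y)+(\nabla G(\bar x)^\top\alpha,0)\big). \tag{5.1}$$

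The point $\bar x$ is *M-stationary* if (5.1) is solvable for every $(\bar y,\bar u)\in S_o^h(\bar x)$.

The following theorem contains [4, Theorems 6.4 and 6.6] and assumes neither inner semicontinuity nor inner semicompactness. Its proof begins with the familiar passage from $(\mathrm P_o)$ to minimization in all variables; compare [3, 4].

**THEOREM 5.1** (M-stationarity in the original optimistic model). *Let $\bar x$ be an upper-level regular local solution of $(\mathrm P_o)$, and let the lower-level problem be convex at all $x\in X$. Then (5.1) is solvable for each $(\bar y,\bar u)\in S_o^h(\bar x)$ at which (4.4) and (4.5) hold. In particular, if they hold for all such pairs, then $\bar x$ is M-stationary.*

*Proof.* If $(x,y,u)\in\Omega$ and $x\in X$ is near $\bar x$, then $y\in S(x)$ by convexity. Therefore

$$F(x,y)\ge\varphi_o(x)\ge\varphi_o(\bar x)\ge F(\bar x,\bar y). \tag{5.2}$$

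Let $I:=\{i\mid G_i(\bar x)=0\}$, and apply Lemma 3.1 with

$$q(w):=(F(x,y),G_I(x)),\qquad C:=\mathbb R_-^{1+|I|}.$$

Case (B), with $w=\bar w$ and $d=(-t,0)$, would give points of $\Omega$ arbitrarily near $\bar w$ with $x\in X$ and $F(x,y)<F(\bar x,\bar y)$. This contradicts (5.2).

Hence (A) holds with a nonzero vector $(\alpha_0,\alpha_I)\ge0$. If $\alpha_0=0$, then $(Q_2)$ gives $\nabla G_I(\bar x)^\top\alpha_I=0$, and upper-level regularity gives $\alpha_I=0$, a contradiction. Divide by $\alpha_0$, put $\alpha_i:=0$ for $i\notin I$, and use (4.6) to obtain (5.1). $\square$

**REMARK 5.2.** As noted in [4], upper-level regularity can also be replaced by calmness, that is, by

$$\operatorname{dist}(x,X)\le\tau\max\{0,\ G_i(x)\ (i\in I)\}\quad\text{for }x\text{ near }\bar x.$$

Indeed, by $(Q_2)$, case (B) holds for $q(w)=x$ and $C=\{0\}$. Every $w\in\Omega$ near $\bar w$ therefore lies within $\kappa\operatorname{dist}(x,X)$ of a point of $\Omega$ to which (5.2) applies. So, for some $\sigma>0$, the point $\bar w$ locally minimizes $F+\sigma\max\{0,\ G_i\ (i\in I)\}$ on $\Omega$.

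Now take $q:=(F,(F+\sigma G_i)_{i\in I})$ and $C:=\mathbb R_-^{1+|I|}$. The choice $d=-t(1,\dots,1)$ excludes (B). Normalizing the vector in (A) to have coordinate sum one gives (5.1).
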